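# A Short Proof of the Correctness and Strength of Semi-Directed Models for Stochastic Survivable Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ljubić, Mutzel, and Zey gave two semi-directed cut models for two-stage stochastic survivable network design with finitely many scenarios and unitary edge-connectivity requirements. They showed that both models are correct, that the first is stronger than the undirected cut model, and that the second is stronger than the first. We give a short proof of this result for arbitrary unitary integer requirements, odd or even. It needs no orientation theorem and no decomposition into edge-biconnected components and bridges. In their place we use the fact that a path with both ends on one side of a cut crosses the cut an even number of times. One triangle separates all three LP bounds. The only outside result used is Menger's theorem.

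## 1 Introduction

*Motivation.* In the *two-stage stochastic survivable network design problem* (SSNDP), some edges of a graph are bought before the connectivity requirements are known. One of finitely many scenarios then occurs, and further edges are bought to meet its requirements. The aim is to minimize the expected cost.

Ljubić, Mutzel, and Zey [2] strengthen the natural undirected cut model $(UD)$ by directing the network separately in each scenario. This gives two models, $(SD_1)$ and $(SD_2)$. Their main theoretical result [2, Lemmas 1–4] is that, for unitary requirements, these models are correct and the three LP relaxations are nested, with each step strict on some instance. The substantial part is to show that the directed constraints exclude no feasible network.

*Previous work.* For that part, [2] appeals to the orientation theorem of Nash-Williams [6] and to the directing procedure of Magnanti and Raghavan [4]. The procedure finds the edge-biconnected components of a network, directs them, shrinks them, and directs the resulting tree of bridges away from a root. Odd requirements are handled in [4] by fractional arc values, and we take from there the idea of giving an edge the value $1/2$ in both directions. Putting these values on all edge-biconnected components avoids the theorem of Nash-Williams, but still rests on the decomposition into components and bridges.

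For stochastic Steiner trees it is enough to direct a tree away from its root; see Bomze et al. [1] and Zey [7]. This classical step is also our starting point. The SSNDP is studied further in the journal article [3] and the thesis [8]. The comparison below refers to the proofs as given in [2].

*Our Contribution.* We reprove the result of [2] in full, with four simplifications.

1. We put the values $1/2$ only on paths whose ends have requirement at least two. Such a path crosses a cut of requirement one an even number of times. This observation replaces components, bridges, shrinking, and the orientation theorem.
2. We prove one closed chain of implications, from feasible networks through $(SD_2)$, $(SD_1)$, and $(UD)$ back to feasible networks. It replaces two separate two-way correctness proofs.
3. We pass from $(SD_2)$ to $(SD_1)$ by taking one minimum per edge. This replaces a proportional splitting with a separate case for zero denominators.
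4. One triangle, with LP values $6$, $7$, and $8$, replaces two separating examples.

The decomposition algorithm of [2] and its L-shaped cuts are a separate matter and are not treated here.

## 2 ILP models

**Problem Definition.** An instance consists of a simple undirected graph $G=(V,E)$, first-stage costs $c^0\ge 0$, and scenarios $k\in\mathcal K=\{1,\dots,K\}$. Scenario $k$ has a probability $p^k>0$, edge costs $c^k\ge0$, and requirements $r^k_{ij}=r^k_{ji}\in\mathbb N\cup\{0\}$ for distinct nodes $i,j$.

A *feasible solution* is a tuple $(E^0,\dots,E^K)$ of edge sets such that, for each $k\in\mathcal K$, the sets $E^0$ and $E^k$ are disjoint and their union contains $r^k_{ij}$ edge-disjoint $i$–$j$ paths for every pair $i,j$. Let $\mathcal F$ be the set of incidence vectors $x=(x^0,\dots,x^K)$ of feasible solutions. The SSNDP is to minimize over $\mathcal F$ the function

$$c(x)=\sum_{e\in E}c^0_ex^0_e+\sum_{k\in\mathcal K}p^k\sum_{e\in E}c^k_ex^k_e .$$

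A node $i$ is a *terminal* of scenario $k$ if $r^k_{ij}>0$ for some $j$. As in [2], the requirements are *unitary*: any subgraph that meets the requirements of a scenario has all terminals of that scenario in one component. Each scenario has a *root* $v^k$. In [2] this is a node of highest requirement, but here any terminal will do. If a scenario has no terminals, its root is arbitrary.

Let $A$ contain the arcs $(i,j)$ and $(j,i)$ for each edge $\{i,j\}$. Throughout, $W$ is a nonempty proper subset of $V$. We write $\delta(W)$ for the edges with exactly one end in $W$, and $\delta^-(W)$ and $\delta^+(W)$ for the arcs entering and leaving $W$. For a vector $u$, let $u(D)=\sum_{a\in D}u_a$. The requirement of a cut is

$$\rho^k(W)=\max\{r^k_{ij}: i\notin W,\ j\in W\}=\rho^k(V\setminus W).$$

In scenario $k$, the set $W$ is *regular* if $\rho^k(W)\ge2$, and *critical* if $\rho^k(W)=1$ and $v^k\notin W$. Put $f^k(W)=\rho^k(W)/2$ for regular sets and $f^k(W)=1$ for critical sets.

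The three models below are those of [2], with the same constraint numbers. Every constraint is imposed for all $k\in\mathcal K$. The LP relaxation of a model $M$ replaces $\{0,1\}$ by $[0,1]$. We denote its optimal value by $LP(M)$, and the projection of its feasible region onto the $x$-space by $\mathcal Q_M$.

### 2.1 Undirected model

Model $(UD)$ minimizes $c(x)$ over binary $x$ subject to

$$\begin{aligned}
(x^0+x^k)(\delta(W))&\ge\rho^k(W) &&\forall W, &&(1)\\
x^0_e+x^k_e&\le1 &&\forall e\in E. &&(2)
\end{aligned}$$

Menger's theorem [5], in its edge form, says that a graph has $r$ edge-disjoint $i$–$j$ paths if and only if every cut separating $i$ from $j$ has at least $r$ edges. Hence the binary points of $\mathcal Q_{UD}$ are exactly the points of $\mathcal F$.

### 2.2 Semi-directed model

Model $(SD_1)$ minimizes $c(x)$ over binary $x$ and continuous $d$ subject to

$$\begin{aligned}
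x^0(\delta(W))+d^k(\delta^-(W))+d^k(\delta^+(W))&\ge\rho^k(W) &&\forall W\text{ regular}, &&(3)\\
x^0(\delta(W))+d^k(\delta^-(W))&\ge1 &&\forall W\text{ critical}, &&(4)\\
d^k_{ij}+d^k_{ji}&\le x^k_e &&\forall e=\{i,j\}\in E, &&(5)\\
x^0_e+x^k_e&\le1 &&\forall e\in E, &&(6)\\
d^k_{ij}&\ge0 &&\forall (i,j)\in A. &&(7)
\end{aligned}$$

The first inclusion is immediate, and we argue as in [2].

**Lemma 1.** $\mathcal Q_{SD_1}\subseteq\mathcal Q_{UD}$.

*Proof.* By (5) and (7), the left-hand sides of (3) and (4) are at most $(x^0+x^k)(\delta(W))$. So (1) holds for regular sets, critical sets, and their complements. These are all the sets with $\rho^k(W)>0$. Constraint (2) is (6). □

### 2.3 Stronger semi-directed model

Model $(SD_2)$ has binary variables $x^0,y^1,\dots,y^K$ and continuous variables $z$. With $x^k:=y^k-x^0$, it minimizes $c(x)$ subject to

$$\begin{aligned}
z^k(\delta^-(W))&\ge f^k(W) &&\forall W\text{ regular or critical}, &&(8)\\
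z^k_{ij}+z^k_{ji}&\ge x^0_e &&\forall e=\{i,j\}\in E, &&(9)\\
z^k_{ij}+z^k_{ji}&\le y^k_e &&\forall e=\{i,j\}\in E, &&(10)\\
z^k_{ij}&\ge0 &&\forall (i,j)\in A. &&(11)
\end{aligned}$$

**Lemma 2.** $\mathcal Q_{SD_2}\subseteq\mathcal Q_{SD_1}$.

*Proof.* Take a solution of the relaxation of $(SD_2)$. Then $x^k\ge0$ by (9) and (10), and $y^k\le1$ gives (6). For each edge $e$, name its ends $i,j$ in either order and set

$$d^k_{ij}=\min\{z^k_{ij},\,x^k_e\},\qquad d^k_{ji}=x^k_e-d^k_{ij}.$$

Then (7) holds, and (5) holds with equality. For regular $W$, the left-hand side of (3) is therefore

$$y^k(\delta(W))\ \ge\ z^k(\delta^-(W))+z^k(\delta^-(V\setminus W))\ \ge\ \rho^k(W),$$

by (10) and (8). Moreover, (10) and (11) give

$$x^0_e+d^k_{ij}=\min\{x^0_e+z^k_{ij},\,y^k_e\}\ge z^k_{ij},\qquad
x^0_e+d^k_{ji}=y^k_e-d^k_{ij}\ge y^k_e-z^k_{ij}\ge z^k_{ji}.$$

Summing over the arcs that enter a critical set, we obtain (4) from (8). □

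The next lemma is the step for which [2] cites [4] and [6].

**Lemma 3.** $\mathcal F\subseteq\mathcal Q_{SD_2}$.

*Proof.* Fix a feasible solution and a scenario $k$. Let $H=(V,E^0\cup E^k)$, with incidence vector $y^k=x^0+x^k$. Direct a spanning tree of the root's component away from the root, and direct the other edges of $H$ arbitrarily. Since the requirements are unitary, the root now reaches every terminal.

Call a path of the undirected graph $H$ *heavy* if its ends $s,t$ satisfy $r^k_{st}\ge2$. If an edge lies on a heavy path, let $z^k$ be $1/2$ on both of its arcs. For every other edge of $H$, let $z^k$ be $1$ on the arc in its chosen direction. All remaining arcs get $0$. Then $z^k_{ij}+z^k_{ji}=y^k_e\ge x^0_e$ for every $e=\{i,j\}\in E$, so (9)–(11) hold. It remains to check (8).

Let $W$ be regular. Choose $s\notin W$ and $t\in W$ with $r^k_{st}=\rho^k(W)\ge 2$. Then $H$ has $\rho^k(W)$ edge-disjoint $s$–$t$ paths. Each is heavy and has an edge in $\delta(W)$, so $z^k(\delta^-(W))\ge\rho^k(W)/2$.

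Let $W$ be critical. Since $\rho^k(W)=1$, every heavy path has both ends on the same side of the cut. So if some heavy path meets $\delta(W)$, it does so in at least two edges, and $z^k(\delta^-(W))\ge\frac12+\frac12$. Otherwise, every edge of $H$ in $\delta(W)$ has value $1$ in its chosen direction. One of these edges is directed into $W$, because $W$ contains a terminal but not the root. □

## 3 Correctness and strength

**Theorem 4** (Ljubić, Mutzel, and Zey [2, Lemmas 1–4]).

(a) *For every SSNDP instance with unitary requirements, $(SD_1)$ and $(SD_2)$ are correct: the feasible solutions of each project exactly onto $\mathcal F$, with the same cost. Moreover,*

$$\mathcal Q_{SD_2}\subseteq\mathcal Q_{SD_1}\subseteq\mathcal Q_{UD}.$$

(b) *There is such an instance with $LP(UD)<LP(SD_1)<LP(SD_2)$. In particular, both inclusions are strict for it.*

*Proof.* (a) Lemmas 1–3 give

$$\mathcal F\subseteq\mathcal Q_{SD_2}\subseteq\mathcal Q_{SD_1}\subseteq\mathcal Q_{UD}.$$

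The binary points of the last set form $\mathcal F$, so the same is true of every set in the chain. In each model, a solution of the relaxation meets the integrality conditions exactly when $x$ is binary, and the objective is $c(x)$. This proves (a).

(b) We use the standard half-integral point on a triangle, which also appears in the first example of [2]. Let $G$ be the triangle on $v,a,b$, with edge vectors listed in the order $va,vb,ab$. There are two scenarios of probability $1/2$. Both have root $v$ and requirement $1$ between all pairs, so the critical sets are $\{a\}$, $\{b\}$, and $\{a,b\}$, and no set is regular. Let

$$c^0=(4,4,6),\qquad c^1=(8,8,8),\qquad c^2=(0,0,4).$$

These costs satisfy the normalization $\sum_kp^kc^k\ge c^0$ of [2]. With $Y=(x^0+x^1)(E)$ we have

$$c(x)=4Y+2x^0_{ab}+2x^2_{ab}.$$

Lower bounds come from adding constraints of scenario 1.

- In $(UD)$, constraints (1) for the three singletons give $2Y\ge3$. Hence $c(x)\ge6$.
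- In $(SD_1)$, constraints (4) for $\{a\}$ and $\{b\}$, with (5) and (7), give $Y+x^0_{ab}\ge2$. Also $2Y\ge3$ by Lemma 1. Hence $c(x)\ge2Y+2(Y+x^0_{ab})\ge7$.
- In $(SD_2)$, constraints (8) for $\{a\}$ and $\{b\}$, with (10) and (11), give $Y\ge2$. Hence $c(x)\ge8$.

The following points attain these bounds.

| model | $x^0$ | $x^1$ | $x^2$ | $c(x)$ |
|---|---|---|---|---|
| $(UD)$ | $(0,0,0)$ | $(\frac12,\frac12,\frac12)$ | $(1,1,0)$ | $6$ |
| $(SD_1)$ | $(0,0,\frac12)$ | $(\frac12,\frac12,0)$ | $(1,1,0)$ | $7$ |
| $(SD_2)$ | $(0,0,0)$ | $(1,1,0)$ | $(1,1,0)$ | $8$ |

In the last two rows, the arcs $(v,a)$ and $(v,b)$ get the values $x^k_{va}$ and $x^k_{vb}$ in scenario $k$, and all other arcs get $0$. In each row, every cut constraint then has left-hand side at least $1$, and the edge constraints hold. Thus $LP(UD)=6$, $LP(SD_1)=7$, and $LP(SD_2)=8$. □
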